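# Benign Overfitting Beyond the White-Box Radius: The Exact Error under Query-Limited Attacks on Gaussian Mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider $n$ samples with noisy labels from an isotropic Gaussian mixture with means $\pm\mu\in\mathbb R^d$, where $d\gg n\|\mu\|^2$. Adversarially trained two-layer networks are known to overfit benignly against $\ell_2$ attacks of radius up to order $r=\|\mu\|^2\sqrt{n/d}$. We study radii $\alpha$ between $r$ and $\|\mu\|$. Our attacker knows the distribution but not the training set, and may ask $q$ label queries of a memoryless, possibly randomized predictor.

For $n\to\infty$ and $1\ll r\ll\alpha\le(1-c)\|\mu\|$, we determine the minimax error over all learners up to $o(1)$. When also $\alpha\ll\|\mu\|$, and the noise rate is $\beta$, it equals
$$\tfrac12-\big(\tfrac12-\beta\big)\sin\min\Big\{\frac{r^2}{4\alpha}\sqrt{\frac dq},\ \frac\pi2\Big\}.$$
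The noise rate is therefore attainable precisely up to $q\sim dr^4/(4\pi^2\alpha^2)$ queries. The lower bound comes from an efficient attack that works against every learner.

Under the assumptions of the existing benign overfitting theory, with training radius at most $\|\mu\|/4$ and $\alpha\le\|\mu\|/2$, adversarially trained ReLU networks attain the order of this threshold while robustly interpolating their noisy labels. The only change to the network is a randomized output near its decision boundary.

## 1. Introduction

A model overfits benignly when it fits noisy training labels exactly and still has test error close to the noise rate. Wang, Zhang and Arora (2024), henceforth WZA, proved that this can happen in adversarial training of two-layer networks. For a high-dimensional mixture with means $\pm\mu$, their bound on the robust test error applies to attack radii below a constant multiple of
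$$r:=\|\mu\|^2\sqrt{n/d}.$$
Their lower bound rules out robustness at radius $\|\mu\|$. The ratio of these two radii can be a power of $d$, and they ask what happens for attacks of intermediate strength.

Against an attacker with full access to the model, no learner gets past $r$. This follows from the Bayesian argument of Schmidt et al. (2018), in which the attacker subtracts the learner's posterior mean of $\mu$. However, that vector consists mostly of noise from the training inputs. WZA (Section 4.1) observe the same structure in their network, whose adversarial perturbations align with $\sum_i y_i x_i$. In the intermediate range, then, the vulnerable direction is a secret of the training set. Even an attacker who knows $\mu$ has to extract it from the model.

This raises two questions. How many queries does extraction take? Can a well-designed predictor prevent it, for example by randomizing its answers or by presenting decoy directions? We answer both for the Gaussian mixture with $n\to\infty$ and $1\ll r\ll\|\mu\|$, allowing every memoryless predictor.

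1. For $r\ll\alpha\le(1-c)\|\mu\|$, we find the minimax error under $q$ label queries, including all constants (Theorem 3.1). In particular, we locate the sharp query threshold for attaining the noise rate.
2. We show that $O_\varepsilon(dr^2)$ label queries drive every learner to error $\frac12-\varepsilon$ at radius $(1+\varepsilon)r$ (Theorem 3.2). The radius is sharp and the number of queries has optimal order. Hiding the model thus gives no asymptotic gain in radius against polynomial-time attackers.
3. Under the assumptions of WZA, with training radius at most $\|\mu\|/4$, their network with a randomized output overfits benignly at every radius $\alpha\le\|\mu\|/2$ against $o(dr^4/\alpha^2)$ queries (Theorem 3.3). For $\alpha\gg r$, no learner improves this order.

### 1.1. Related Work

**Benign Overfitting.** Frei et al. (2022) and Xu & Gu (2023) analyze standard training of two-layer networks on noisy mixtures. Adversarial training is treated by Chen et al. (2023) for linear models, by WZA for two-layer networks, and by Zhang et al. (2026) for vision transformers. These robustness guarantees concern worst-case perturbations. Our Theorem 3.3 uses the trajectory estimates of WZA.

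**Sample Complexity of Robustness.** Schmidt et al. (2018), Bhagoji et al. (2019) and Dan et al. (2020) study worst-case robust error in Gaussian models. The white-box threshold $r$ is a consequence of this line of work, and we borrow the Gaussian prior from Schmidt et al. Their lower bounds do not say how to find the perturbation from labels.

**Query-Limited Attackers.** Ashtiani et al. (2020) and Głuch & Urbanke (2021) formalize the query complexity of attacks. As in the latter paper, our attacker knows the task but not the sample. That paper bounds query complexity from below through the entropy of a learner's decision boundary. We optimize over all learners and obtain matching bounds.

Estimating a gradient from centered labels is a component of HopSkipJump (Chen et al., 2020), and noise as a defense is studied by Qin et al. (2021). The quadratic dependence of our threshold on $n$ parallels adaptive data analysis (Steinke & Ullman, 2015).

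**Computational Concentration.** Etesami et al. (2020) and Beigi et al. (2025) move a typical point into a set of measure $\epsilon$ in time $\mathrm{poly}(d/\epsilon)$. Here the error set can have measure $e^{-\Theta(r^2)}$, so those guarantees can be superpolynomial. Our attack shares with Etesami et al. the idea of steering a conditional expectation while randomness is revealed. Drift proofs of Gaussian inequalities use a similar idea (Lehec, 2013).

## 2. Preliminaries

**Notation.** We write $\rho=\|\mu\|$, so that $r=\rho^2\sqrt{n/d}$ and $r^2/\rho^2=n\rho^2/d$. The standard Gaussian measure is $\gamma$, and $\mathcal B_2(x,\alpha)$ is the closed Euclidean ball. The symbols $o_P$ and $O_P$ refer to convergence and boundedness in probability. We use the link function
$$\psi(t)=\sin\big(\max\{-\tfrac\pi2,\min\{t,\tfrac\pi2\}\}\big)$$
and the convention $x/\|x\|=0$ at $x=0$.

### 2.1. Problem Setup

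**Definition 2.1 (Data Distribution).** Draw a uniform clean label $y_c\in\{\pm1\}$ and set $x=y_c\mu+\xi$ with $\xi\sim N(0,I_d)$. The observed label $y$ is $y_c$ flipped independently with probability $\beta<1/2$. The training set consists of $n$ independent copies of $(x,y)$.

**Predictors.** A predictor is a measurable function $h:\mathbb R^d\to[-1,1]$. On input $x$ it returns a sign with mean $h(x)$, independently at each call. A learner is any randomized map from training sets to predictors. It may depend on all numerical parameters of the problem, but it is not given the direction of $\mu$.

**Attacks.** A $(q,\alpha)$-attack knows $\mu$ and the learner, and receives a fresh pair $(x,y_c)$. It makes at most $q$ adaptive calls to $h$ at arbitrary points and then submits $\hat x\in\mathcal B_2(x,\alpha)$. The error is the probability that a new call at $\hat x$ disagrees with $y$:
$$\mathrm{Err}=\tfrac12-\big(\tfrac12-\beta\big)\,\mathbb E[y_c h(\hat x)].\tag{1}$$
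The minimax error is
$$\mathcal E(q,\alpha)=\inf_{\text{learner}}\ \sup_{\|\mu\|=\rho}\ \sup_{(q,\alpha)\text{-attack}}\mathrm{Err}.$$
It lies in $[\beta,\frac12]$ and is nondecreasing in $q$ and $\alpha$.

**Assumption 1.** The noise rate $\beta$ is fixed, $n\to\infty$, $r\to\infty$, and $n\rho^2/d\to0$.

These are the asymptotic forms of the signal-strength and high-dimension conditions of WZA. They imply $1\ll r\ll\rho\ll\sqrt d$.

**The Attack.** An *odd query* at $z$ draws a uniform sign $\varsigma$, calls $h$ at $\varsigma z$, and multiplies the answer by $\varsigma$. Its mean is $h^\circ(z)=(h(z)-h(-z))/2$. A *weight rule* is a map $\lambda:\{\pm1\}^B\to\mathbb R^B$ with $\|\lambda(b)\|\le1$ for all $b$.

> **Algorithm 1** Steered Gaussian walk
>
> **Input:** target $X\in\mathbb R^d$, scale $\nu$, number of rounds $N$, step size $\eta$, weight rule $\lambda$.
>
> 1. Draw independent $\zeta_0,\dots,\zeta_{N-1}\sim\gamma$, with average $\bar\zeta$. Set $\Delta_k=X/N+\nu(\zeta_k-\bar\zeta)/\sqrt N$.
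> 2. Set $z_0=0$ and $s_k^2=1+(N-k)(\nu^2/N+\eta^2)$ for $0\le k\le N$.
> 3. For $k=0,\dots,N-1$:
>    - Draw fresh independent $Z_0,\dots,Z_B\sim\gamma$.
>    - For $1\le j\le B$, let $b_j$ be the answer to an odd query at $z_k+s_kZ_j$.
>    - Set $V_k=\sum_{j=1}^B\lambda_j(b)Z_j+\sqrt{1-\|\lambda(b)\|^2}\,Z_0$ and $z_{k+1}=z_k+\Delta_k-\eta V_k$.
> 4. Return $z_N$.

The algorithm makes $NB$ queries and uses $O(NBd)$ arithmetic operations for the rules below. The target $X$ will be a multiple of $\mu$. The attacker submits $\hat x=x+y_c(z_N-\mu)$ if $\|z_N-\mu\|\le\alpha$, and submits $x$ otherwise. Up to sign, the same perturbation serves for every test point.

## 3. Main Result

### 3.1. Arbitrary Learners

For $0<\alpha<\rho$ and $q\ge1$, define
$$\Lambda=\frac{r^2}{4}\sqrt{\frac dq}\ \min_{0\le a<\alpha/\rho}\frac{(1-a)^2}{\sqrt{\alpha^2-a^2\rho^2}}.\tag{2}$$
The parameter $a$ is the fraction of $\mu$ that the attacker removes directly. The rest of the budget is spent on what the queries reveal. If $\alpha/\rho\to0$, the minimum is $(1+o(1))/\alpha$.

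**Theorem 3.1.** Suppose that Assumption 1 holds, $\alpha/r\to\infty$ and $\limsup\alpha/\rho<1$. Then, for every sequence $q\ge1$,
$$\mathcal E(q,\alpha)=\tfrac12-\big(\tfrac12-\beta\big)\sin\min\{\Lambda,\tfrac\pi2\}+o(1).$$
In particular, if $\alpha/\rho\to0$, then $\mathcal E(q,\alpha)\to\beta$ if and only if
$$\limsup\frac{q}{q^\star}\le1,\qquad\text{where}\quad q^\star=\frac{dr^4}{4\pi^2\alpha^2}=\frac{n^2\|\mu\|^8}{4\pi^2d\,\alpha^2}.$$

The next theorem covers radii of order $r$.

**Theorem 3.2.** Suppose that Assumption 1 holds, and fix $\varepsilon\in(0,1/2)$.

1. If $\alpha\le(1-\varepsilon)r$, some learner has error $\beta+o(1)$ even when the attacker is given $h$.
2. If $\alpha=O(r)$ and $q=o(dr^2)$, then $\mathcal E(q,\alpha)\to\beta$.
3. There is a constant $C_\varepsilon$ such that $\alpha\ge(1+\varepsilon)r$ and $q\ge C_\varepsilon dr^2$ imply $\liminf\mathcal E(q,\alpha)\ge\frac12-\varepsilon$.

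Part 1 is the familiar white-box guarantee and is included for comparison. The lower bounds in both theorems are attained by Algorithm 1, with parameters that do not depend on the learner.

### 3.2. Adversarially Trained Networks

Let $f(x;W)=m^{-1/2}\sum_{s=1}^m a_s\phi(\langle w_s,x\rangle)$, where $\phi$ is the ReLU or a leaky ReLU. The neurons come in pairs with fixed output weights $+1$ and $-1$. Each pair shares an initial weight drawn from $N(0,\omega^2I)$.

We train by Algorithm 1 of WZA. This is full-batch gradient descent with step size $\eta_0$ on the logistic loss, evaluated at worst-case points of $\mathcal B_2(x_i,\alpha_0)$, with no perturbation in the first step. We run it in a secret, uniformly random orthonormal frame, which affects only how ties between worst-case points are broken.

**Assumption 2.** For some $\delta\in(0,1/2)$ and a sufficiently large constant $C_0$ depending on $\phi$:

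- $d\ge C_0\max\{n\rho^2,\ n^2(\log(n/\delta)+\alpha_0^2)\}$;
- $\rho^2\ge C_0\max\{\sqrt{(d/n)\log(md/(n\delta))},\ \log(n/\delta)\}$;
- $n\ge C_0\log(m/\delta)$ and $m\ge C_0\log(n/\delta)$;
- $\beta\le1/C_0$ and $\omega\sqrt{md}\le\eta_0\le1/(C_0d^2)$;
- $\alpha_0\le\rho/4$.

These are the conditions of WZA for non-smooth activations, except that they allow $\alpha_0\le\rho$. We deploy the trained network as
$$h_W(x)=\psi\Big(\frac{32\sqrt d\,f(x;W)}{\kappa\,\|W\|_F\,\|x\|}\Big).\tag{3}$$
This predictor equals $\operatorname{sign}f$ outside a band around the decision boundary.

**Theorem 3.3.** There are constants $c,C>0$, depending only on $\phi$, with the following property. Suppose that Assumption 2 holds, let $W$ be the iterate after any fixed positive number of steps, and take $\kappa=cr$.

1. With probability at least $1-2\delta$, we have $h_W=y_i$ on all of $\mathcal B_2(x_i,\alpha_0)$ for every $i$.
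2. For every $\alpha\le\rho/2$ and every $(q,\alpha)$-attack,
$$\mathrm{Err}\le\beta+2\delta+3e^{-\kappa^2/256}+C\,\frac{\alpha^2(q+r^2)}{dr^4}.$$

### 3.3. Discussion

**Attacks of Intermediate Strength.** Suppose that both assumptions hold, $\delta\to0$ and $r\ll\alpha\le\rho/2$. The network has zero robust training error. Since $\alpha^2/(dr^2)\le1/(n\rho^2)$, its error tends to $\beta$ when $q\ll dr^4/\alpha^2$. When $q\gg dr^4/\alpha^2$, the minimax error tends to $\frac12$.

For example, take $\rho=d^{1/4}$ and $n=\alpha=d^{1/8}$. The white-box radius is only $d^{1/16}$, yet the optimal learner withstands $(1-o(1))d/(4\pi^2)$ queries at radius $d^{1/8}$.

**Knowledge of the Noisy Label.** In the robust loss of WZA, the attacker also sees $y$. The threshold $q^\star$ and Theorems 3.2 and 3.3 are unchanged under that convention. Our attacks can ignore $y$, and our lower bounds on $y_ch(\hat x)$ hold conditionally on it. The formula for $\Lambda<\pi/2$ uses the convention in (1).

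**Scope.** The exact constants require isotropic Gaussian noise, a memoryless predictor and an attacker who knows $\mu$. They are attained by a linear score, which we do not claim interpolates the data. For the interpolating network we obtain the optimal order of the threshold, but not its constant.

## 4. Proof Sketch

We state the main lemmas here. Complete proofs are in Appendix A.

### 4.1. Attack Guarantee

Let $M_k(z)=\mathbb E\,h^\circ(z+s_kZ)$ with $Z\sim\gamma$. Since $h^\circ$ is odd, $M_0(0)=0$ and $|M_k|<1$. Since $s_N=1$,
$$M_N(z)=\mathbb E[y_ch(y_cz+\xi)].$$
The attacker therefore wants $M_N(z_N)$ to be small.

Given the training set, the class mean is approximately distributed as $N(u,\nu^2I)$, with $\|u\|\approx r$. Algorithm 1 splits it into $N$ independent Gaussian increments. The variances $s_k^2$ are chosen so that the Gaussian part of an increment does not change $M_k(z_k)$ on average. Only the unknown drift $u/N$ can raise it, and only through the gradient of $M_k$. Label queries reveal that gradient, and the algorithm steps against it.

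Associate with a weight rule the function $A$ given by
$$A(0)=0,\qquad A'(M)=\frac{\mathbb E\sum_j\lambda_j(b)(b_j-M)}{1-M^2},\tag{4}$$
where the $b_j$ are independent signs with mean $M$. It is a polynomial, because $\frac{1+b_jM}{2}\cdot\frac{b_j-M}{1-M^2}=\frac{b_j}2$.

With $T=N\eta$, one round changes $A(M_k(z_k))$ by about $(\langle G,u\rangle-T\|G\|^2)/N$, where $G$ is the gradient of $A\circ M_k$. This is at most $\|u\|^2/(4TN)$ for every $G$, which is why decoys do not help.

**Lemma 4.1.** Fix $B$, a weight rule and a predictor. Run Algorithm 1 on $X\sim N(u,\nu^2I)$, where $\|u\|\le R$. Put $T=N\eta$ and suppose that $\epsilon_0:=R^2/N+\nu^2+N\eta^2\le1$. Then there are random variables $D\ge0$, $\mathcal R\in\mathbb R$ and $\Xi\in\mathbb R^d$ such that:

(a) $\|X-z_N-\Xi\|\le D$.

(b) $A(M_N(z_N))\le(RD-D^2/s_0)/T+\mathcal R\le s_0R^2/(4T)+\mathcal R$, with $\mathbb E|\mathcal R|\le C\sqrt{\epsilon_0}$.

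(c) For every vector $\vartheta=\vartheta(X)$ with $\|\vartheta\|\le K$,
$$\mathbb E\big|\|\vartheta+\Xi\|^2-\|\vartheta\|^2-N\eta^2d\big|\le C\big(N\eta^2\sqrt d+K\eta\sqrt N\big).$$

The constant $C$ depends only on $B$ and the rule.

**Lemma 4.2.** Let $B\ge2$, and let $\bar b$ be the average of the $b_j$.

(a) Let $\lambda(b)$ be the unit vector in the direction of $b-\bar b\mathbf 1$, or $0$ if $b$ is constant. For $M\in[0,1]$,
$$A(M)\ge\sqrt B\,(1-1/B)^{3/2}\arcsin\frac{M}{\sqrt{1+4/B}}.$$

(b) Let $\lambda(b)=\mathbf 1/\sqrt B$ if $b=\mathbf 1$, and $0$ otherwise. Then $A(M)=c_B((1+M)^B-1)$, where $c_B=2^{-B}/\sqrt B$.

### 4.2. Defense Guarantee

The arcsine is the classical variance-stabilizing transform of a Bernoulli variable. Its inverse $\psi$ reveals information at a constant rate throughout the band $[-\frac\pi2,\frac\pi2]$. Its likelihoods are also log-concave, which gives control of adaptive queries.

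**Lemma 4.3.** Let $g$ be a standard Gaussian vector and let $\sigma\in(0,1]$. For $t=1,\dots,q$, an observer uses the previous answers to choose a scalar $c_t$ and a vector $\theta_t$ with $\|\theta_t\|\le\sigma$. The observer then receives a sign with mean $\psi(c_t+\langle\theta_t,g\rangle)$. Let $\hat g$ be the final posterior mean of $g$.

Then the posterior covariance is at most $I$, and $\mathbb E\|\hat g\|^2\le q\sigma^2$. If $q\sigma^3\to\infty$, then also
$$\|\hat g\|^2\le(1+o_P(1))\,q\sigma^2.$$

### 4.3. Guarantee for Networks

The trained weights are not Gaussian, so Lemma 4.3 does not apply to them. We use rotational symmetry instead. Only two margin bounds depend on the training dynamics.

**Lemma 4.4.** Under Assumption 2, there is a constant $c\in(0,1]$, depending only on $\phi$, such that the following holds with probability at least $1-2\delta$. Every iterate $W$ after initialization satisfies
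$$\min_{y=\pm1}y f(y\mu;W)\ge cr\|W\|_F,\qquad y_if(\tilde x;W)\ge\frac{c\,\|\tilde x\|}{\sqrt n}\|W\|_F>0$$
for all $i$ and all $\tilde x\in\mathcal B_2(x_i,\alpha_0)$.

**Lemma 4.5.** Let $d\ge4$ and $\kappa>0$. Let $W\ne0$ be independent of the test example, with a law invariant under rotations that fix $\mu$. For a $(q,\alpha)$-attack on $h_W$, let $e$ be the component of $\hat x-x$ orthogonal to $\mu$. Then, for an absolute constant $C$,
$$\mathbb E\,\frac{\|W^\top e\|^2}{\|W\|_F^2}\le\frac{C\alpha^2}{d}\Big(1+\frac q{\kappa^2}\Big).$$

## 5. Conclusion

For high-dimensional Gaussian mixtures, robustness at radii between $r$ and $\|\mu\|$ is governed by how quickly predictions reveal the noise in the training set. We determined the resulting minimax error for $r\ll\alpha\le(1-c)\|\mu\|$. We also showed that an adversarially trained network with a randomized output can interpolate noisy labels while tolerating the optimal order of queries.

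Three questions remain open here: the exact error curve when $\alpha/r$ tends to a constant larger than one, the sharp constant for the trained network, and the corresponding formula for non-Gaussian noise.

# Supplementary Material

## A. Missing Proofs

We use two standard results.

**(P)** Suppose that a probability measure has a log-concave density with respect to $\gamma$. Then $\operatorname{Var}F\le\mathbb E\|\nabla F\|^2$ under that measure (Brascamp & Lieb, 1976). Consequently, the sixth central moment of a $1$-Lipschitz function is bounded by an absolute constant (Ledoux, 2001, Chapter 3).

**(LS)** For $k\ge3$, Haar measure on $SO(k)$ with the Hilbert–Schmidt metric satisfies $\operatorname{Ent}(F^2)\le(C/k)\,\mathbb E\|\nabla F\|^2$ for Lipschitz $F$ and an absolute constant $C$ (Meckes, 2019, Chapter 5). Here $\operatorname{Ent}(p)=\mathbb E[p\log p]-\mathbb Ep\log\mathbb Ep$.

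### A.1. Missing Proofs in Section 3.1

We first set up the prior and the learner that are used for both theorems.

**The prior.** Let $\mu$ be uniform on the sphere of radius $\rho$, and put $\tau^2=\rho^2/d$. The attacker draws an independent $\chi$-variable with $d$ degrees of freedom and sets $\mu'=\tau\chi\,\mu/\rho$. Then $\mu'\sim N(0,\tau^2I)$, the vector $\mu$ is a function of $\mu'$, and
$$\mathbb E\|\mu'-\mu\|^2=\tau^2\,\mathbb E(\chi-\sqrt d)^2\le2\tau^2\to0.$$

Consider generating the training set with mean $\mu'$ in place of $\mu$. The Kullback–Leibler divergence between the two experiments is at most $\frac n2\mathbb E\|\mu'-\mu\|^2\le n\tau^2\to0$. By Pinsker's inequality, we may analyze the modified experiment at a cost of $o(1)$ in every probability.

In that experiment, condition on the training set, its clean labels and the learner's randomness. This fixes $h$, and the conditional law of $\mu'$ is $N(\bar\mu,\tau_1^2I)$ with $\tau_1^2=\tau^2/(1+n\tau^2)$. Unconditionally, $\bar\mu\sim N(0,(\tau^2-\tau_1^2)I)$, and $d(\tau^2-\tau_1^2)\le dn\tau^4=r^2$. Hence $\|\bar\mu\|\le(1+d^{-1/4})r$ with probability tending to one.

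On this event, for any $a\in[0,1)$, Lemma 4.1 applies conditionally with
$$X=(1-a)\mu',\qquad\nu=(1-a)\tau_1,\qquad R=(1-a)(1+d^{-1/4})r.\tag{5}$$
Part (a) of the lemma gives
$$\|z_N-\mu\|\le\|a\mu+\Xi\|+D+\|\mu'-\mu\|.\tag{6}$$

**The learner.** Let $n_0=\lceil n/\min\{r,\sqrt n\}\rceil$ and $n_1=n-n_0$. Let $p$ be the unit vector in the direction of $\sum_{i\le n_0}y_ix_i$, and set
$$v=n_1^{-1/2}\sum_{i>n_0}\operatorname{sign}(\langle p,x_i\rangle)\,x_i,\qquad h_\sigma(x)=\psi\big(\sigma\langle v,x\rangle/\|x\|\big).$$

The sum defining $p$ equals $n_0(1-2\beta+o_P(1))\mu+\sqrt{n_0}Z$ with $Z\sim\gamma$. With probability tending to one, its norm is at most $3\sqrt{n_0d}$, and so
$$\langle p,\mu\rangle\ge\tfrac14(1-2\beta)\,r\sqrt{n_0/n}\to\infty.$$
Thus all but an $o_P(1)$ fraction of the signs in $v$ equal the clean labels.

Let $E=\operatorname{span}(\mu,p)$, and write $v=v_0+g$ with $v_0\in E$ and $g\in E^\perp$. Given $p$, the signs depend only on the projections of the $x_i$ onto $E$. Therefore, given $(p,v_0)$, the vector $g$ is standard Gaussian in $E^\perp$. The noise contributes at most $n_1^{-1/2}\sum_{i>n_0}\|P_E\xi_i\|=O_P(\sqrt n)$ to $v_0$, and $\rho\to\infty$. Hence $\|v_0-\sqrt n\mu\|=o_P(\sqrt n\rho)$, which gives
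$$\langle v,\mu\rangle=(1+o_P(1))\,r\sqrt d,\qquad\|v_0\|^2=(1+o_P(1))\,n\rho^2,\qquad\|v\|^2=(1+o_P(1))\,d.\tag{7}$$

Fix a $(q,\alpha)$-attack with $\alpha\le\rho$, and let $\sigma\le1$. Condition on $p$, $v_0$, the test example and the attacker's randomness. Each query to $h_\sigma$ then has the form in Lemma 4.3. The perturbation $\hat x-x$ is a function of the answers, so the covariance bound gives $\langle g-\hat g,\hat x-x\rangle=O_P(\alpha)$. Also,
$$|\langle v_0+\hat g,\hat x-x\rangle|\le\alpha\sqrt{\|v_0\|^2+\|\hat g\|^2},\qquad\langle v,\xi\rangle=O_P(\sqrt d),\qquad\|\hat x\|=(1+o_P(1))\sqrt d.$$
Combining these estimates with (7) yields, uniformly over attacks and over $\mu$,
$$\frac{y_c\langle v,\hat x\rangle}{\|\hat x\|}\ge(1-o_P(1))\,r-(1+o_P(1))\,\alpha\sqrt{\frac{n\rho^2+\|\hat g\|^2}{d}}.\tag{8}$$

**Proof of Theorem 3.1.** The minimum in (2) lies between $(1-\alpha/\rho)^2/\alpha$ and $1/\alpha$. Thus $\Lambda\asymp r^2\sqrt{d/q}/\alpha$.

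By passing to subsequences, we may assume that $\Lambda$ converges in $[0,\infty]$. The limits $0$ and $\infty$ follow from the other cases, because $\mathcal E$ is monotone in $q$, it lies in $[\beta,\frac12]$, and $dr^4/\alpha^2\to\infty$. So assume that the limit is in $(0,\infty)$. Then $q\asymp dr^4/\alpha^2$.

*Lower bound.* Fix $B\ge2$ and $\varepsilon\in(0,1)$, and use the rule in Lemma 4.2(a). Let $a$ attain the minimum in (2), and put $\alpha_1=\sqrt{\alpha^2-a^2\rho^2}$. Comparison with $a=0$ gives $\alpha_1\ge(1-a)^2\alpha$, so $\alpha_1\asymp\alpha$. Use (5) with
$$N=\lfloor q/B\rfloor,\qquad\eta=\frac{(1-\varepsilon)\alpha_1}{\sqrt{Nd}}.$$
Then $T=(1-\varepsilon)\alpha_1\sqrt{N/d}\asymp r^2$. Moreover, $\epsilon_0=O(\rho^2/d)\to0$ and $s_0\to1$.

Since $A$ is bounded on $[-1,1]$, Lemma 4.1(b) gives $D^2/s_0\le RD+O_P(T)$. Hence $D=O_P(r)=o_P(\alpha)$. Lemma 4.1(c), with $\vartheta=a\mu$ and $K=\alpha$, gives
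$$\|a\mu+\Xi\|^2=a^2\rho^2+(1-\varepsilon)^2\alpha_1^2+O_P(\alpha^2/\sqrt d)\le\alpha^2-\varepsilon\alpha_1^2+o_P(\alpha^2).$$
By (6), $\|z_N-\mu\|\le\alpha$ with probability tending to one.

Lemma 4.1(b) also gives $A(M_N(z_N))\le\sqrt B\,\Lambda/(1-\varepsilon)+o_P(1)$. By Lemma 4.2(a),
$$M_N(z_N)\le\sqrt{1+4/B}\ \psi\Big(\frac{\Lambda}{(1-\varepsilon)(1-1/B)^{3/2}}\Big)+o_P(1).$$
We have $\mathbb E[y_ch(\hat x)]=\mathbb EM_N(z_N)+o(1)$, and all estimates are uniform over learners. The supremum over $\mu$ is at least the average over the prior. Substituting in (1), and then letting $B\to\infty$ and $\varepsilon\to0$, proves the lower bound.

*Upper bound.* For $\sigma\ge0$ and $a\in[0,\alpha/\rho]$, consider
$$J(\sigma,a)=\sigma(1-a)r-\sigma^2\sqrt{q/d}\,\sqrt{\alpha^2-a^2\rho^2}.$$
This function is continuous, concave in $\sigma$ and convex in $a$. Maximizing first over $\sigma$ gives $\min_a\sup_\sigma J=\Lambda$. Minimizing first over $a$ by Cauchy–Schwarz, and applying Sion's minimax theorem, gives
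$$\Lambda=\max_{\sigma\ge0}\ \sigma\Big(r-\alpha\sqrt{\frac{n\rho^2+q\sigma^2}{d}}\Big).\tag{9}$$

Let $\sigma$ attain this maximum. Then $\sigma r\ge\Lambda$ and $\sigma\alpha\sqrt{q/d}\le r$, so $\sigma\asymp1/r$. Consequently
$$q\sigma^3\asymp dr/\alpha^2\ge dr/\rho^2\to\infty,$$
and Lemma 4.3 gives $\|\hat g\|^2\le(1+o_P(1))q\sigma^2$. Both terms in (9) are bounded. Hence (8) implies $y_ch_\sigma(\hat x)\ge\psi(\Lambda)-o_P(1)$, and (1) gives the upper bound.

Finally, if $\alpha/\rho\to0$, then $\Lambda=(1+o(1))\frac\pi2\sqrt{q^\star/q}$. This proves the last assertion. ∎

**Proof of Theorem 3.2.** *Part 1.* By (7), $y_c\langle v,x\rangle/\|v\|=(1+o_P(1))r$. With probability tending to one, $\operatorname{sign}\langle v,\cdot\rangle$ therefore equals $y_c$ throughout $\mathcal B_2(x,(1-\varepsilon)r)$.

*Part 2.* Take $\sigma=\pi/r$. Lemma 4.3 gives $\mathbb E\|\hat g\|^2\le q\sigma^2=o(d)$. The right side of (8) is then $(1-o_P(1))r$, so $h_\sigma(\hat x)=y_c$ with probability tending to one.

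*Part 3.* Choose $B$ with $(1+\varepsilon)^B>1+1/\varepsilon$, and use the rule in Lemma 4.2(b). Use (5) with $a=0$ and
$$T=\frac{\varepsilon r^2}{2c_B},\qquad N=\Big\lceil\frac{16T^2d}{\varepsilon^2r^2}\Big\rceil,\qquad\eta=\frac TN.$$
The number of queries is $NB=O_\varepsilon(dr^2)$. Also $N\eta^2d\le\varepsilon^2r^2/16$, $\epsilon_0\to0$ and $s_0\to1$.

Since $A\ge-c_B$, Lemma 4.1(b) gives
$$D^2/s_0-RD\le(\varepsilon/2+o_P(1))\,r^2.$$
At $t=1+\varepsilon/2$ we have $t^2-t>\varepsilon/2$. Hence $D\le(1+\varepsilon/2)r$ with probability tending to one. Lemma 4.1(c) gives $\|\Xi\|\le(\varepsilon/4+o_P(1))r$. By (6), the perturbation is admissible with probability tending to one.

The second inequality in Lemma 4.1(b) reads
$$(1+M_N(z_N))^B\le1+\frac1{2\varepsilon}+o_P(1).$$
Thus $M_N(z_N)\le\varepsilon$ with probability tending to one, and (1) completes the proof. ∎

We now prove the three lemmas used above.

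**Proof of Lemma 4.1.** All constants in this proof depend only on $B$ and the rule.

The increments $\Delta_k$ sum to $X$. They are jointly Gaussian with mean $u/N$, and
$$\operatorname{Cov}(\Delta_k,\Delta_l)=\Big(\frac{\nu^2}{N^2}+\frac{\nu^2}N\Big(\mathbb 1_{k=l}-\frac1N\Big)\Big)I=\mathbb 1_{k=l}\frac{\nu^2}NI.$$
They are therefore independent. Let $\mathbb E_k$ denote expectation given the increments, query noise and answers of rounds $0,\dots,k-1$. Under $\mathbb E_k$, the point $z_k$ is fixed, and $\Delta_k$ and $V_k$ are independent.

Gaussian differentiation gives
$$\nabla M_k(z)=s_k^{-1}\mathbb E[h^\circ(z+s_kZ)Z],\qquad\nabla^2M_k(z)=s_k^{-2}\mathbb E[h^\circ(z+s_kZ)(ZZ^\top-I)].$$
Since $|h^\circ|\le1\le s_k$, Bessel's inequality yields
$$\|\nabla M_k\|\le1,\qquad\|\nabla^2M_k\|_F\le\sqrt2.\tag{10}$$

*Step 1: the law of $V_k$.* For each fixed $b\in\{\pm1\}^B$, the vector $\sum_j\lambda_j(b)Z_j+\sqrt{1-\|\lambda(b)\|^2}Z_0$ is standard Gaussian. The vector $V_k$ is one of these $2^B$ vectors. Hence
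$$\mathbb E_k\Phi(V_k)\le2^B\,\mathbb E_\gamma\Phi\qquad\text{for every }\Phi\ge0.\tag{11}$$

Write $Q_k=M_k(z_k)$. The pairs $(Z_j,b_j)$ are conditionally independent, with $\mathbb E_kb_j=Q_k$, $\mathbb E_kZ_j=0$ and $\mathbb E_k[b_jZ_j]=s_k\nabla M_k(z_k)$. Since $b_j$ takes only two values,
$$\mathbb E_k[Z_j\mid b]=\frac{b_j-Q_k}{1-Q_k^2}\,s_k\nabla M_k(z_k).$$
By (4) and (10),
$$G_k:=\mathbb E_kV_k=s_kA'(Q_k)\nabla M_k(z_k),\qquad\|G_k\|\le C.\tag{12}$$

*Step 2: one round.* Put $z'=z_k+u/N$ and
$$\Phi(w)=\mathbb E_Z\,M_{k+1}\big(z'+\nu Z/\sqrt N-\eta w\big).$$
Then $\mathbb E_kQ_{k+1}=\mathbb E_k\Phi(V_k)$. Since $s_k^2=s_{k+1}^2+\nu^2/N+\eta^2$,
$$\mathbb E_\gamma\Phi=M_k(z'),\qquad\mathbb E_\gamma\nabla\Phi=-\eta\nabla M_k(z'),\qquad\|\nabla^2\Phi\|_F\le\sqrt2\,\eta^2.$$
Apply the Gaussian Poincaré inequality twice, first to the function and then to each coordinate of its gradient. It shows that $\Phi(w)-\mathbb E_\gamma\Phi-\langle\mathbb E_\gamma\nabla\Phi,w\rangle$ has $L^2(\gamma)$ norm at most $\sqrt2\eta^2$. By (11),
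$$\mathbb E_kQ_{k+1}=M_k(z')-\eta\langle\nabla M_k(z'),G_k\rangle+O(\eta^2).$$
Expanding around $z_k$, using (10) and $\|z'-z_k\|\le R/N$, we obtain
$$\mathbb E_k[Q_{k+1}-Q_k]=\Big\langle\nabla M_k(z_k),\ \frac uN-\eta G_k\Big\rangle+O\Big(\frac{\epsilon_0}N\Big).\tag{13}$$

If $V_k$ were standard Gaussian, $Q_{k+1}$ would have conditional mean $M_k(z')$ and, by the Poincaré inequality, variance at most $\nu^2/N+\eta^2$. Using (11) and $|M_k(z')-Q_k|\le R/N$, we get
$$\mathbb E_k(Q_{k+1}-Q_k)^2\le C\epsilon_0/N.\tag{14}$$

*Step 3: summation.* We have $A(Q_0)=0$, and $A'$ and $A''$ are bounded on $[-1,1]$. Hence
$$A(Q_N)=\sum_kA'(Q_k)(Q_{k+1}-Q_k)+O\Big(\sum_k(Q_{k+1}-Q_k)^2\Big).$$
By (14), the last term has $L^1$ norm $O(\epsilon_0)$. Replacing each increment in the first sum by its conditional mean changes that sum by a martingale with second moment $O(\epsilon_0)$. By (12) and (13),
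$$A(Q_N)=\frac1N\sum_k\frac{\langle G_k,u\rangle-T\|G_k\|^2}{s_k}+\mathcal R,\qquad\mathbb E|\mathcal R|\le C\sqrt{\epsilon_0}.$$

Define
$$D^2=\frac{T^2}N\sum_k\|G_k\|^2,\qquad Y_k=V_k-G_k,\qquad\Xi=\eta\sum_kY_k.$$
By Cauchy–Schwarz, $\eta\sum_k\|G_k\|\le D$. Together with $1\le s_k\le s_0$, this proves the first inequality in (b). Maximizing over $D$ proves the second. Part (a) follows from $X-z_N=\Xi+\eta\sum_kG_k$.

*Step 4: the noise in the perturbation.* Enlarge the conditioning to include $X$ and all the increments $\Delta_l$. The conditional law of $V_k$ depends only on $z_k$, so it is unchanged. The $Y_k$ remain martingale differences. By (11) and (12), their conditional covariances are at most $2^BI$, and $\mathbb E\big|\|Y_k\|^2-d\big|\le C\sqrt d$.

With $\Xi_k=\eta\sum_{l<k}Y_l$,
$$\|\vartheta+\Xi\|^2=\|\vartheta\|^2+\eta^2\sum_k\|Y_k\|^2+2\eta\sum_k\langle\vartheta+\Xi_k,Y_k\rangle.$$
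The middle term differs from $N\eta^2d$ by $O(N\eta^2\sqrt d)$ in $L^1$. The last term is a martingale with second moment at most $CN\eta^2(K^2+N\eta^2d)$. This proves (c). ∎

**Proof of Lemma 4.2.** (a) Put $U=1-\bar b^2$ and $w=1-M^2$. The weights sum to zero, so $\sum_j\lambda_j(b)(b_j-M)=\sqrt{BU}$. Hence $A'(M)=\sqrt B\,\mathbb E\sqrt U/w$.

Let $K_\pm$ count the coordinates equal to $\pm1$, and let $p_\pm=(1\pm M)/2$. Then $U=4K_+K_-/B^2$ and $w=4p_+p_-$. Binomial factorial moments give $\mathbb E[K_+K_-]=B(B-1)p_+p_-$ and
$$\mathbb E[K_+^2K_-^2]=B(B-1)(B-2)(B-3)\,p_+^2p_-^2+B(B-1)^2p_+p_-.$$
Thus $\mathbb EU=(1-1/B)w$ and $\mathbb EU^2\le w^2+4w/B$. Hölder's inequality gives $\mathbb E\sqrt U\ge(\mathbb EU)^{3/2}(\mathbb EU^2)^{-1/2}$. Therefore
$$A'(M)\ge\frac{\sqrt B\,(1-1/B)^{3/2}}{\sqrt{1+4/B-M^2}},$$
and integration proves the claim.

(b) Here (4) gives $A'(M)=\sqrt B\,2^{-B}(1+M)^{B-1}$, which integrates to the stated formula. ∎

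**Proof of Lemma 4.3.** The function $(1+\psi(t))/2$ equals $0$ for $t\le-\frac\pi2$, equals $\cos^2(\frac\pi4-\frac t2)$ on $[-\frac\pi2,\frac\pi2]$, and equals $1$ afterwards. It is log-concave, and so is its reflection $(1-\psi)/2$. Every posterior therefore satisfies (P), and in particular has covariance at most $I$.

Let $g_t$ be the posterior mean after $t$ answers, and let $\Delta_t=g_t-g_{t-1}$. Condition on the first $t-1$ answers. Put $H=\psi(c_t+\langle\theta_t,g\rangle)$, $\bar H=\mathbb EH$ and $w=\operatorname{Cov}(g,H)$. If $|\bar H|=1$, then $\Delta_t=0$. Otherwise, Bayes' rule gives $\Delta_t=bw/(1+b\bar H)$ when the answer is $b$. Its conditional second moment is $\|w\|^2/(1-\bar H^2)$.

Since $(\psi')^2=1-\psi^2$, the covariance bound and (P) give
$$\|w\|^2\le\operatorname{Var}H\le\sigma^2\,\mathbb E(1-H^2)\le\sigma^2(1-\bar H^2).$$
Hence
$$\mathbb E\big[\|\Delta_t\|^2\mid\text{past}\big]\le\sigma^2,\tag{15}$$
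and $\mathbb E\|g_t\|^2\le t\sigma^2$.

For the last assertion, write
$$\|g_q\|^2=\sum_t\|\Delta_t\|^2+2\sum_t\langle g_{t-1},\Delta_t\rangle.$$
The increment $\Delta_t$ is parallel to $w$, which is determined by the past. Conditional Jensen's inequality and (P), applied to $\langle w/\|w\|,g\rangle$, give $\mathbb E\|\Delta_t\|^6\le C$. By Cauchy–Schwarz and (15), $\mathbb E\|\Delta_t\|^4\le C\sigma$. After subtracting conditional means, the first sum is therefore at most $q\sigma^2+O_P(\sqrt{q\sigma})$.

The second sum is a martingale. To bound its variance, split time into blocks of length $\ell=\lceil\sqrt q/\sigma\rceil$. For $t$ in a block $(t_0,t_1]$,
$$\langle g_{t-1},\Delta_t\rangle^2\le2\langle g_{t_0},\Delta_t\rangle^2+2\|g_{t-1}-g_{t_0}\|^2\|\Delta_t\|^2.$$
Orthogonality of the increments, Jensen's inequality and the covariance bound give
$$\sum_{t_0<t\le t_1}\mathbb E\langle g_{t_0},\Delta_t\rangle^2=\mathbb E\langle g_{t_0},g_{t_1}-g_{t_0}\rangle^2\le\mathbb E\langle g_{t_0},g-g_{t_0}\rangle^2\le\mathbb E\|g_{t_0}\|^2\le q\sigma^2.$$
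By (15), $\mathbb E\big[\|g_{t-1}-g_{t_0}\|^2\|\Delta_t\|^2\big]\le\ell\sigma^4$. The variance is thus at most
$$2\lceil q/\ell\rceil q\sigma^2+2q\ell\sigma^4=O\big((q\sigma^2)^{3/2}\big).$$
We conclude that
$$\|\hat g\|^2\le q\sigma^2+O_P\big(\sqrt{q\sigma}+(q\sigma^2)^{3/4}\big).$$
Both error terms are $o_P(q\sigma^2)$ when $q\sigma^3\to\infty$. ∎

### A.2. Missing Proofs in Section 3.2

The network is positively homogeneous in $x$. By Cauchy–Schwarz,
$$|f(x;W)-f(x';W)|\le\|W^\top(x-x')\|,\qquad|f(x;W)-f(x;W')|\le\|W-W'\|_F\|x\|.\tag{16}$$

**Proof of Theorem 3.3.** Take $c$ from Lemma 4.4, and work on the event of that lemma. On $\mathcal B_2(x_i,\alpha_0)$, the argument of $\psi$ in (3), multiplied by $y_i$, is at least
$$\frac{32\sqrt{d/n}}{r}=\frac{32d}{n\rho^2}>\frac\pi2.$$
This proves part 1.

For part 2, write $\hat x=(1+a)y_c\mu+\xi+e$, where $e\perp\mu$ and $|a|\le\alpha/\rho\le\frac12$. By (16) and Lemma 4.4,
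$$y_cf(\hat x;W)\ge\tfrac12\kappa\|W\|_F-\|W^\top\xi\|-\|W^\top e\|.$$
Suppose that each of the last two norms is at most $\kappa\|W\|_F/8$ and that $\|\xi\|\le2\sqrt d$. Then $\|\hat x\|\le4\sqrt d$. The argument of $\psi$ in (3), multiplied by $y_c$, is at least $2$, so $h_W(\hat x)=y_c$. It remains to bound the probabilities that these three conditions fail.

- Given $W$, the ratio $\|W^\top\xi\|^2/\|W\|_F^2$ is a convex combination of squares of standard Gaussians. By Jensen's inequality, its exponential moment at $\frac14$ is at most $\sqrt2$. The first condition therefore fails with probability at most $\sqrt2e^{-\kappa^2/256}$.
- The law of $W$ is invariant under rotations that fix $\mu$, because both the data and the random frame are. By Lemma 4.5 and Markov's inequality, the second condition fails with probability at most $C\alpha^2(\kappa^2+q)/(d\kappa^4)$.
- The third condition fails with probability at most $e^{-d/2}\le e^{-\kappa^2/256}$, since $\kappa\le r\le\sqrt d$.

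Adding $2\delta$ and the label flip probability $\beta$ proves the bound. ∎

**Proof of Lemma 4.4.** Let $\tilde x_i^t$ be the adversarial examples at step $t$. Put $g_i^t=(1+\exp(y_if(\tilde x_i^t;W^t)))^{-1}$, and let $\bar g^t$ be the average over $i$.

We quote the following consequences of Lemmas B.4, B.19, B.25 and B.26 of WZA, specialized to $\alpha_0\le\rho/4$. Standard Gaussian noise belongs to their model after a constant rescaling, which changes only the constants. There are $c_*,C_*>0$, depending on $\phi$ but not on $C_0$, such that with probability at least $1-2\delta$ the following hold for all $t\ge0$ and all $\tilde x_i\in\mathcal B_2(x_i,\alpha_0)$:

1. $\|W^0\|_F\le2\eta_0$.
2. $\|\sum_iz_i\tilde x_i\|^2\le C_*d\sum_iz_i^2$ for all real $z_i$, and $\tilde x_i\neq0$.
3. $\langle\mu,y_i\tilde x_i\rangle\ge\rho^2/4$ for unflipped examples, and $\langle\mu,y_i\tilde x_i\rangle\ge-2\rho^2$ for flipped ones. The number $F$ of flipped examples is at most $(\beta+\sqrt{2/C_0})n$.
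4. $g_i^t\le C_*g_j^t$ for all $i,j$.
5. For each neuron $s$, at least $c_*n$ indices $i$ satisfy $\langle w_s^t,\tilde x_i^t\rangle>0$.
6. $y_if(\tilde x_i;W^{t+1})-y_if(\tilde x_i;W^t)\ge c_*\eta_0(d/n)g_i^t$.

Let $\Gamma=\eta_0\sum_t\bar g^t$, where the sum is over the steps taken. Since $\bar g^0=\frac12$, we have $\Gamma\ge\eta_0/2$. The update rule gives
$$w_s-w_s^0=\frac{a_s\eta_0}{n\sqrt m}\sum_t\sum_ig_i^t\,\phi'(\langle w_s^t,\tilde x_i^t\rangle)\,y_i\tilde x_i^t.$$
By items 1, 2 and 4, there is a constant $C_1$ with
$$\|W\|_F\le C_1\Gamma\sqrt{d/n}.\tag{17}$$

By items 3, 4 and 5, for $C_0$ large there is a constant $c_1>0$ with
$$a_s\langle w_s-w_s^0,\mu\rangle\ge\frac{\Gamma\rho^2}{n\sqrt m}\Big(\frac{c_*n-F}{4C_*}-2C_*F\Big)\ge\frac{c_1\Gamma\rho^2}{\sqrt m}.$$
In $yf(y\mu;W-W^0)$, each of the $m/2$ neurons with $a_s=y$ therefore contributes at least $c_1\Gamma\rho^2/m$. The other neurons contribute nonnegative terms. By (16) and item 1,
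$$yf(y\mu;W)\ge\tfrac12c_1\Gamma\rho^2-4\Gamma\rho\ge\tfrac14c_1\Gamma\rho^2,$$
because $\rho^2\ge C_0\log2$. Together with (17), this proves the first bound.

Since $f(\cdot;W^0)=0$, items 4 and 6 give $y_if(\tilde x_i;W)\ge c_*\Gamma d/(C_*n)$. Item 2 gives $0<\|\tilde x_i\|\le\sqrt{C_*d}$. Together with (17), these prove the second bound. ∎

**Proof of Lemma 4.5.** We may write $W=O\overline W$, where $\overline W$ has the law of $W$ and $O$ is an independent Haar rotation fixing $\mu$. Condition on $\overline W$, the test example and the attacker's randomness. Assume without loss of generality that exactly $q$ queries are made.

The sequence of answers $b\in\{\pm1\}^q$ has probability $p_O(b)$, where
$$\sqrt{p_O(b)}=\prod_{t=1}^q\cos\Big(\frac\pi4-\frac{b_tu_t}2\Big).$$
Here $u_t=u_t(O;b_1,\dots,b_{t-1})$ is the argument of $\psi$ at the $t$-th query, clipped to $[-\frac\pi2,\frac\pi2]$. By (16), $u_t$ is $(32\sqrt d/\kappa)$-Lipschitz in $O$.

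As a vector indexed by $b_t$, each factor is a unit vector in $\mathbb R^2$. Its derivative with respect to $u_t$ is orthogonal to it and has norm $\frac12$. Differentiate the product with respect to $O$, take the squared norm, and sum over $b_q,b_{q-1},\dots,b_1$ in this order. The cross terms vanish, which leaves, for almost every $O$,
$$\sum_b\big\|\nabla\sqrt{p_O(b)}\big\|^2=\frac14\sum_t\mathbb E_{b\sim p_O}\|\nabla u_t\|^2\le\frac{256\,qd}{\kappa^2}.$$
We pass from Fisher information to mutual information by a log-Sobolev inequality, as in Aras et al. (2019). By (LS) on $SO(d-1)$,
$$I(O;b)=\sum_b\operatorname{Ent}\big(p_\cdot(b)\big)\le Cq/\kappa^2.$$

The vector $e$ is a function of $b$, with $e\perp\mu$ and $\|e\|\le\alpha$. Put $S(O,b)=\|\overline W^\top O^\top e\|^2/\|\overline W\|_F^2$. For fixed $b$ and Haar $O$, the vector $O^\top e$ is uniform on a sphere of radius at most $\alpha$ in $\mu^\perp$. Moreover, $S$ is a convex combination of its squared inner products with unit vectors. Jensen's inequality and the sub-Gaussian bound for a spherical coordinate give $\mathbb E_O\exp(c'dS/\alpha^2)\le2$ for an absolute constant $c'>0$.

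Finally, apply the Donsker–Varadhan inequality to the joint law of $(O,b)$ and the product of its marginals:
$$\frac{c'd}{\alpha^2}\,\mathbb ES\le I(O;b)+\log2.$$
Removing the conditioning proves the lemma. ∎
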